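# SPURIOUS LIMITS OF CONTINUOUS DESCENT METHODS IN $c_0$ AND $C[0,1]$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aizicovici, Reich and Zaslavski proved that if a convex function on a Banach space is Lipschitz on bounded sets and has a sharp minimum, then an open dense set of its Lipschitz descent fields drives a given ball to the minimizer. We show that, in general Banach spaces, no weaker growth condition can replace sharpness. On $c_0$ and on $C[0,1]$ we construct well-posed convex functions, with growth arbitrarily close to linear, for which the fields with infinitely many traps are dense in a nonempty open set of descent fields. A trap is a non-minimizing equilibrium which attracts an open set of initial points. On these two spaces, most convex functions in the sense of Baire category, for uniform convergence on bounded sets, behave in this way.

*Mathematics Subject Classification.* 34G20, 37L99, 54E52, 90C25.

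*Key words and phrases.* Convex function; descent method; generic property; sharp minimum.

## 1. Introduction and preliminaries

A continuous descent method for a convex function $f$ is the flow of a vector field along which $f$ does not increase. Such a flow need not minimize $f$, but most of them do. This was shown for discrete methods by Reich and Zaslavski [9, 10] and for continuous ones by Aizicovici, Reich and Zaslavski [1, 2]. These results provide residual sets of good fields. In [3] the three authors obtained an *open* dense set of good fields when $f$ has a sharp minimum.

We ask how much growth at the minimizer this improvement requires. Would quadratic growth suffice, or even well-posedness alone? We prove that in general Banach spaces nothing less than sharpness will do. Moreover, in $c_0$ and $C[0,1]$ the improvement is impossible for a typical convex function. Failures of individual methods on convex functions are well known; see, for example, [5]. Here the failure has to be reproduced arbitrarily close to every field in an open set, without leaving the class of descent fields. We know of no earlier result of this kind.

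Let $(X,\|\cdot\|)$ be a real Banach space and $I$ its identity operator. We write $B(x,r)$ for closed balls, $B(r)=B(0,r)$ and $s^+=\max\{s,0\}$. Following [3], consider these conditions on a continuous convex function $f:X\to\mathbb R$:

- C(i) $f(x)\to\infty$ as $\|x\|\to\infty$;
- C(ii) $f$ attains its infimum at a point $\bar x$;
- C(iii) every minimizing sequence converges to $\bar x$ in norm;
- C(iv) $f$ is Lipschitz on bounded sets;
- C(v) for some $\Delta>0$, $f(x)\ge f(\bar x)+\Delta\|x-\bar x\|$ on $X$.

Let $f$ satisfy C(i)–C(iv), and let $f^0(x,u)$ be its one-sided derivative at $x$ in the direction $u$. It is sublinear in $u$, and
$$f^0(x,u)\le0\quad\text{if } f(x+su)\le f(x)\text{ for some }s>0. \tag{1.1}$$
Denote by $\mathrm{Lip}(V,r)$ the Lipschitz constant of $V:X\to X$ on $B(r)$. The space $\mathcal A_1(f)$ consists of all $V$ which are Lipschitz on bounded sets and satisfy $f^0(x,Vx)\le0$ for every $x$. Its topology is given by the seminorms $\|V0\|+\mathrm{Lip}(V,r)$, $r>0$. It is a convex cone containing the field $x\mapsto\bar x-x$. We recall two results.

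**Proposition 1.1** ([2], [3, Section 1]). *Let $f$ satisfy* C(i)–C(iv) *and let $V\in\mathcal A_1(f)$. For each initial point, the equation $x'=Vx$ has a unique solution on $[0,\infty)$, and $f$ is nonincreasing along it. In particular, $V\bar x=0$.*

**Theorem 1.2** ([3, Theorem 1.6]). *Let $f$ satisfy* C(i)–C(v) *and let $M_0>0$. There is an open dense set $\mathcal F\subset\mathcal A_1(f)$ such that, for each $U\in\mathcal F$, all trajectories starting in $B(M_0)$ converge to $\bar x$. The convergence is uniform over these initial points and over the fields in a neighborhood of $U$.*

A point $x\ne\bar x$ is called a *trap* of $V\in\mathcal A_1(f)$ if $Vx=0$ and all trajectories starting in some nonempty open set converge to $x$. We study the following property of $f$:

**(T)** There is a nonempty open set $\mathcal O\subset\mathcal A_1(f)$ such that the fields having a sequence of traps which tends to $\bar x$ are dense in $\mathcal O$.

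If (T) holds and $M_0>\|\bar x\|$, then the set of fields whose trajectories from $B(M_0)$ all converge to $\bar x$ has no interior point in $\mathcal O$. Thus the conclusion of Theorem 1.2 fails, even if neither uniformity nor a rate of convergence is required.

For $\omega:(0,\infty)\to[0,\infty)$, consider the growth condition

- C($\omega$) $f(x)\ge f(\bar x)+\omega(\|x-\bar x\|)$ for all $x\neq\bar x$ in some neighborhood of $\bar x$.

Let $\mathcal M$ be the space of all convex functions on $X$ satisfying C(iv), with the topology of uniform convergence on bounded sets. It is completely metrizable, because a convex function which is bounded on bounded sets satisfies C(iv).

We can now state our results. Section 2 treats the problem at a single scale, and the proofs are completed in Section 3.

**Theorem 1.3.** *Let $X$ be isomorphic to $c_0$ or to $C[0,1]$, and assume that $\omega(r)/r\to0$ as $r\to0^+$. Then there is a Lipschitz convex function on $X$ which satisfies* C(i)–C(iv) *and* C($\omega$) *with $\bar x=0$, and which has property* (T).

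**Theorem 1.4.** *Let $X$ be isomorphic to $c_0$ or to $C[0,1]$. Then $\mathcal M$ has a dense $G_\delta$ subset all of whose elements satisfy* C(i)–C(iv) *and have property* (T).

**Corollary 1.5.** *Theorem 1.2 remains true for all Banach spaces with* C(v) *replaced by* C($\omega$) *if and only if $\limsup_{r\to0^+}\omega(r)/r>0$.*

The construction starts from a chain of $N$ coordinates, each of which switches on another one twice as large. This gives a field of size at most $1$ at certain points of norm about $2^N$. It is a nonlinear version of the approximate kernel of a bidiagonal Toeplitz matrix [12]. Subtracting a constant near such a point creates an equilibrium at a Lipschitz cost of about $2^{-N}$.

The difficulty is to keep the descent property, since a previous perturbation may have left no slack in the directions to be corrected. By compactness, this can happen in only finitely many blocks of a $c_0$-sum. We therefore prepare in advance so many candidate equilibria that one of them needs almost no correction in those blocks. For this we use the classical Fréchet–Kuratowski embedding, in a way suggested by the geometry of flat Banach spaces [11]. The argument does not apply to Hilbert spaces, and we make no claim about them.

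Generic well-posedness, which is a part of Theorem 1.4, is a known phenomenon [7, 8]. So is the principle that a typical function has prescribed blow-ups; compare [6].

## 2. Auxiliary results

Conditions C(i)–C(iv), property (T) and the space $\mathcal M$ are unaffected by isomorphisms. We may therefore assume that $X=Z$, where either $Z=c_0$, or $Z$ is the $c_0$-sum of $Z_1=c_0$ and $Z_2=Z_3=\dots=C[0,1]$. Indeed, in the second case $Z\cong Z\oplus\mathbb R\cong C(K)$ for an uncountable compact metric space $K$, and every such $C(K)$ is isomorphic to $C[0,1]$ by Milutin's theorem [4].

Fix an integer $N\ge1$. In both cases $X$ is isometric to $\mathbb R^N\oplus Z$ with the maximum norm, and we identify these spaces. Put
$$\rho=2^N,\quad R=20\rho,\quad \gamma=10^{-5},\quad \eta=10^{-3}\rho^{-4},\quad \tau=\gamma\eta/\rho,\quad \sigma=\tau\eta/250 .$$
For $y\in X$, let $u_1(y),\dots,u_N(y)$ be its coordinates in $\mathbb R^N$ and let $u_0(y)$ be its component in $Z$. Set
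$$h_j(y)=2^{-j}\|u_j(y)\|,\qquad g(y)=\max_{0\le j\le N}8^{-j}\,(h_j(y)-1)^+ . \tag{2.1}$$
The function $g$ is convex and $1$-Lipschitz, and it vanishes on $B(1)$. Since $h_j(y)\ge\|y\|/\rho$ for some $j$,
$$g(y)\ge \|y\|/(2\rho^4)\ge\rho^{-3}\quad\text{if }\|y\|\ge2\rho. \tag{2.2}$$
We call $F$ an *$N$-model* if it is convex, satisfies C(i)–C(iv) with minimizer $0$, and $|F-g|\le\sigma$ on $B(R)$.

We next construct the candidate equilibria. We regard $Z$ as a $c_0$-sum of subspaces $Z_n\subset X$. If $Z=c_0$, these are consecutive finite blocks of coordinates, with $Z_1=\mathbb R$ and the others chosen inductively below. Let $p$ be the point with $u_0(p)=0$ and $u_j(p)=6\cdot2^j$ for $j\ge1$. For $n\ge2$, put
$$X_n=\mathbb R^N\oplus Z_1\oplus\dots\oplus Z_{n-1},\qquad C_n=\{m\in X_n: h_j(m-p)\le2,\ 0\le j\le N\}.$$
Let $S_n$ be a maximal subset of $C_n$ whose points are at mutual distances at least $\eta$. Define
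$$k_n(m)=\big((4-\|m-s\|)^+\big)_{s\in S_n}\in\ell_\infty(S_n),\qquad m\in C_n .$$
If $Z=c_0$, then $S_n$ is finite and we take $Z_n=\ell_\infty(S_n)$. Otherwise the range of $k_n$ spans a separable space, which embeds linearly and isometrically into $Z_n=C[0,1]$ by the Banach–Mazur theorem [4]. In both cases we obtain a $1$-Lipschitz map $k_n:C_n\to Z_n$ with $\|k_n(m)\|\le4$. In particular, $m\mapsto m+k_n(m)$ is an isometry.

Denote by $z_n$ and $P_n$ the natural projections of $X$ onto $Z_n$ and $X_n$, and let
$$M_n=\{s+k_n(s):s\in S_n\}.$$
Distinct points of $M_n$ are at least $\eta$ apart. For $x,x'\in M_n$,
$$\|z_n(x)\|=4,\qquad \|z_n(x)+z_n(x')\|\le 8-\min\{4,\|x-x'\|\}. \tag{2.3}$$
Indeed, a coordinate of $k_n(m)+k_n(m')$ is at most $4$ if one of its two terms vanishes, and at most $8-\|m-m'\|$ otherwise.

Put $\lambda_1=1$, and for $n\ge2$ define
$$\begin{aligned}\mu_n(y)&=\inf\{\|y-x'-az_n(x')\|-a/20:\ x'\in M_n,\ 0\le a\le1/4\},\\ \lambda_n(y)&=\min\{1,\ 1/8+\mu_n(y)\}.\end{aligned} \tag{2.4}$$
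Each $\lambda_n$ is $1$-Lipschitz. Since $\mu_n\ge-1/80$, we have $1/10\le\lambda_n\le1$.

**Lemma 2.1.** *Let $n\ge2$, $x\in M_n$ and $y\in X$.*

(a) *If $\lambda_n(y)<1$, then $3<\|z_n(y)\|\le h_0(y)<6$ and*
$$\Big\|(1-\tau\lambda_n(y))z_n(y)+\frac\tau8z_n(x)\Big\|\le\|z_n(y)\|-\frac{\tau}{20}\min\{4,\|y-x\|\}.$$

(b) *If $\|y-x\|\le\eta/5$, then*
$$\lambda_n(y)-1/8=\mu_n(y)=\min_{0\le a\le1/4}\big(\|y-x-az_n(x)\|-a/20\big).$$
*In particular, $\lambda_n(x)=1/8$.*

*Proof.* (a) Write $\lambda=\lambda_n(y)$, $\mu=\mu_n(y)$, $\nu=\|z_n(y)\|$ and $D=\min\{4,\|y-x\|\}$. Passing to the limit along a suitable minimizing sequence in (2.4), we find numbers $a\in[0,1/4]$ and $\beta\ge0$ such that
$$\mu=\beta-a/20,\quad |\nu-4-4a|\le\beta,\quad h_0(y)\le4+4a+\beta,\quad \operatorname{dist}(y,M_n)\le4a+\beta .$$
Since $\mu<7/8$, we have $\beta<1$, and the first assertion follows.

By (2.3), $\|z_n(y)+z_n(x)\|\le8-D+2\|y-x'\|$ for every $x'\in M_n$. Hence
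$$\|z_n(y)+z_n(x)\|\le 8-D+8a+2\beta .$$
The vector to be estimated equals $(1-\tau\lambda-\tau/8)z_n(y)+(\tau/8)(z_n(y)+z_n(x))$. Its norm is therefore at most $\nu-\tau Q$, where
$$Q=(1/4+\mu)\nu-(8-D+8a+2\beta)/8\ \ge\ D/8+\mu\nu-\beta/2 .$$
Now $4a-\beta\le\min\{1,\nu-4\}\le D$, so that $\mu\ge(79\beta-D)/80$. Since $3<\nu<6$, we obtain $Q\ge D/8-6D/80=D/20$.

(b) Let $d=\|y-x\|$. The pair $(x,0)$ gives the value $d<7/8$ in (2.4). Consider a pair $(x',a)$ with $x'\ne x$, and let $\beta=\|y-x'-az_n(x')\|$. Then $\beta\ge\eta-d-4a\ge4d-4a$. Comparing the norms of the $Z_n$-components gives $\beta\ge4a-d$. Thus $\beta\ge3d/2$ and $\beta-a/20\ge(79\beta-d)/80\ge d$. Such pairs may therefore be discarded. $\square$

Let $\theta(s)=6\min\{1,(s-2)^+\}$ and $\chi(y)=\min\{1,(2-\|y\|/(10\rho))^+\}$. Define $T:X\to X$ by
$$\begin{aligned}u_j(Ty)&=\chi(y)\,2^j\theta(h_{j-1}(y)), &&1\le j\le N,\\ z_n(Ty)&=\chi(y)(1-\lambda_n(y))z_n(y), &&n\ge1,\end{aligned} \tag{2.5}$$
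and put $V=T-I$.

**Lemma 2.2.** *The map $T$ is $13$-Lipschitz, and $Ty=0$ unless $2<\|y\|<R$. If $F$ is an $N$-model, then $V\in\mathcal A_1(F)$.*

*Proof.* Without the factor $\chi$, the components in the first line of (2.5) are $12$-Lipschitz. Those in the second line are $7$-Lipschitz, by the bound $\|z_n(y)\|<6$ in Lemma 2.1(a). All of them are bounded by $6\rho$, and $\chi$ is $1/(10\rho)$-Lipschitz. Hence $T$ is $13$-Lipschitz.

Assume that $Ty\neq0$. Then $\|y\|<R$ and $h_j(y)>2$ for some $j$. Thus $\|y\|>2$ and $g(y)\ge\rho^{-3}$. If $j\ge1$ and $u_j(Ty)\ne0$, then $g(y)\ge8^{1-j}$, so
$$8^{-j}(h_j(Ty)-1)^+\le5\cdot8^{-j}\le\tfrac58g(y).$$
Also $h_0(Ty)\le\frac9{10}h_0(y)$. Consequently $g(Ty)\le\frac9{10}g(y)\le g(y)-2\sigma$, and so $F(Ty)\le F(y)$. The last inequality also holds when $Ty=0$. Now apply (1.1). $\square$

For the rest of this section, $F$ is an $N$-model, and $W,E:X\to X$ have the following properties:

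**(P1)** $\mathrm{Lip}(W,R)\le29$ and $W+\rho^{-1}I\in\mathcal A_1(F)$.

**(P2)** $\mathrm{Lip}(E,R)\le\gamma$, and $Wy=Vy+Ey$ whenever $1\le\|y\|\le R$.

**Lemma 2.3.** *For each $y\in B(9\rho)$, we have $g(y+\tau Wy)\le(1-\tau/\rho)g(y)+\tau\eta$.*

*Proof.* Let $U=W+\rho^{-1}I$, and let $y(t)$ be its trajectory starting at $y$. By (P1) and Proposition 1.1, $U0=0$ and $\mathrm{Lip}(U,R)\le30$. Thus $U$ is bounded by $600\rho$ on $B(R)$. It follows that $y(t)\in B(R)$ for $t\le\tau$, and that $\|y(\tau)-y-\tau Uy\|\le9000\rho\tau^2$. Since
$$y+\tau Wy=(1-\tau/\rho)(y+\tau Uy)+(\tau^2/\rho)Uy,$$
this point is within $10^4\rho\tau^2=\tau\eta/10$ of $(1-\tau/\rho)y(\tau)$. Moreover, $F(y(\tau))\le F(y)$ implies $g(y(\tau))\le g(y)+2\sigma$. The assertion follows because $g$ is convex and $1$-Lipschitz, and $g(0)=0$. $\square$

The norm of $Ey$ may be of order $\gamma\rho$. The descent property nevertheless bounds each component at its own scale.

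**Lemma 2.4.** *If $h_i(y)\le8$ for all $i$, then $h_j(Ey)\le2$ for all $j$.*

*Proof.* Fix $j\in\{0,\dots,N\}$ with $v=u_j(Ey)\neq0$. Define $y'$ by
$$u_i(y')=0\ \ (i<j),\qquad u_j(y')=\tfrac{15}8\,2^jv/\|v\|,\qquad u_i(y')=u_i(y)\ \ (i>j).$$
Then $1\le\|y'\|\le8\rho$, $\|y-y'\|\le10\cdot2^j$ and $g(y')=\frac78\,8^{-j}$. We also have $u_j(Ty')=0$; for $j=0$ this follows from Lemma 2.1(a). By (P2),
$$u_j(y'+\tau Wy')=(1-\tau)u_j(y')+\tau v+\tau u_j(Ey'-Ey).$$
The first two terms on the right have the same direction. Together with Lemma 2.3, this gives
$$\tfrac{15}8(1-\tau)+\tau h_j(Ey)-10\gamma\tau\le h_j(y'+\tau Wy')\le\tfrac{15}8+8^j\tau\eta .$$
Hence $h_j(Ey)\le\frac{15}{8}+10\gamma+\rho^3\eta<2$. $\square$

The set $\{Ey:y\in B(9\rho),\ u_0(y)=0\}$ is compact, so the projections $z_i$ tend to zero uniformly on it. Fix $n\ge2$ such that they are bounded by $\gamma$ on this set for all $i\ge n$. By (P2),
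$$\|z_i(Ey)\|\le\gamma(1+h_0(y))\quad\text{for all } i\ge n,\ y\in B(9\rho). \tag{2.6}$$

**Lemma 2.5.** *There is $x\in M_n$ such that $4\rho\le\|x\|\le8\rho$, $\|P_nWx\|\le2\eta$ and $\|Wx\|\le1$. Moreover,*
$$Wy=p-y+(1-\lambda_n(y))z_n(y)+Ey\quad\text{for all }y\in B(x,1). \tag{2.7}$$

*Proof.* By Lemma 2.4, the map
$$\Phi(m)=p+P_nE(m+k_n(m))$$
takes the closed set $C_n$ into itself. It is $\gamma$-Lipschitz, so it has a fixed point. Choose $s\in S_n$ within distance $\eta$ of this point, and put $x=s+k_n(s)$. Then $\|\Phi(s)-s\|\le2\eta$. We have $4\le h_j(x)\le8$ for all $j$, which gives the bounds on $\|x\|$.

Let $y\in B(x,1)$. Then $\chi(y)=1$ and $h_j(y)\ge3$ for all $j$. For $i\ne n$ we have $\|z_i(y)\|\le3$, and therefore $\lambda_i(y)=1$. This proves (2.7). In particular,
$$Wx=\Phi(s)-s-\tfrac18z_n(x)+(I-P_n)Ex .$$
The two remaining estimates follow from this identity, (2.3) and (2.6). $\square$

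Fix this point $x$, and put $q=z_n(x)$ and $\widetilde Wy=Wy-Wx$. If $y=x+v$ with $\|v\|\le\eta/5$, then (2.7) and Lemma 2.1(b) give
$$\widetilde Wy=-\Lambda v-\mu q+(Ey-Ex). \tag{2.8}$$
Here $\mu=\mu_n(y)$, and the operator $\Lambda$ multiplies the $Z_n$-component by $\lambda=\lambda_n(y)$ and leaves the other components unchanged.

**Lemma 2.6.** *For each $y\in B(x,\rho)$, we have $F^0(y,\widetilde Wy)\le0$.*

*Proof.* The case $y=x$ is trivial. Otherwise, by (1.1), it is enough to find a point $y^+=y+s\widetilde Wy\in B(R)$, with $s>0$, such that
$$g(y^+)\le g(y)-2\sigma=g(y)-\tau\eta/125. \tag{2.9}$$

*Case 1: $0<\|y-x\|\le\eta/5$.* Let $v=y-x$, let $a$ attain the minimum in Lemma 2.1(b), and put $\beta=\|v-aq\|$. Then
$$\kappa:=\lambda a+\mu\ge a/20+\beta\ge\|v\|/80>0 .$$
By (2.8), $\widetilde Wy=-\kappa q-\Lambda(v-aq)+(Ey-Ex)$. Hence $\|\kappa^{-1}\widetilde Wy+q\|\le1+80\gamma$, and the point $y^+=y+(10\kappa)^{-1}\widetilde Wy$ is within $1/5$ of $x-q/10$. Since $g(x)=3$ and $g(x-q/10)=2.6$, we obtain $g(y^+)\le2.8$ and $g(y)\ge2.9$. Thus (2.9) holds.

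*Case 2: $\eta/5<\|y-x\|\le\rho$.* Take $y^+=y+\tau\widetilde Wy\in B(R)$. We have $3\rho\le\|y\|\le9\rho$, so $\chi(y)=1$ and $g(y)\ge\rho^{-3}$. For every $w\in X$,
$$g(w)=\max\Big\{g(P_nw),\ \sup_{i\ge n}\|z_i(w)\|-1\Big\}. \tag{2.10}$$
By Lemma 2.5, (2.10) and Lemma 2.3,
$$g(P_ny^+)\le g(y+\tau Wy)+2\tau\eta\le g(y)-\tau\rho^{-4}+3\tau\eta\le g(y)-\tau\eta .$$
Put $b=1+g(y)\ge\max\{1,h_0(y)\}$. In view of (2.10), it remains to show that
$$\|z_i(y^+)\|\le b-\tau\eta/125\quad\text{for all }i\ge n. \tag{2.11}$$
For these $i$,
$$z_i(y^+)=(1-\tau\lambda_i(y))z_i(y)+\frac\tau8z_i(x)+\tau z_i(Ey-Ex),$$
and (2.6) gives $\|z_i(Ey-Ex)\|\le\gamma(6+h_0(y))\le7\gamma b$.

If $i>n$, then $z_i(x)=0$ and
$$\|z_i(y^+)\|\le b-\tau b(1/10-7\gamma)\le b-\tau/20 .$$
If $i=n$ and $\lambda_n(y)=1$, then
$$\|z_n(y^+)\|\le b-\tau b(1-7\gamma)+\tau/2\le b-\tau/4 .$$
Finally, let $i=n$ and $\lambda_n(y)<1$, and put $D=\min\{4,\|y-x\|\}\ge\eta/5$. Since $h_0(y)<6$,
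$$\|z_n(Ey-Ex)\|\le\gamma\min\{12,\|y-x\|\}\le3\gamma D .$$
Lemma 2.1(a) now yields $\|z_n(y^+)\|\le b-\tau D(1/20-3\gamma)\le b-\tau D/25$. This proves (2.11). $\square$

**Lemma 2.7.** *There is a nonempty open set $G\subset B(x,\eta/5)$ such that every solution of $y'=\widetilde Wy$ starting in $G$ remains in $G$ and converges to $x$.*

*Proof.* Choose $\xi\in X^*$ with $\xi=\xi\circ z_n$, $\xi(q)=1$ and $\|\xi\|=1/4$. Write $v=y-x=\alpha q+w$, where $\alpha=\xi(v)$. Let
$$G=\{y:\ 40\|w\|<\alpha<\eta/25\}.$$
This set is open and nonempty, and $\|v\|\le5\alpha<\eta/5$ on it. Taking $a=\alpha$ in Lemma 2.1(b) bounds $\mu$ from above, and the inequality $\|v-aq\|\ge4|\alpha-a|$ bounds it from below. We obtain
$$-\alpha/20\le\mu\le-\alpha/40\quad\text{on }G.$$
Put $e=Ey-Ex$, so that $\|e\|\le5\gamma\alpha$. Since $\Lambda q=\lambda q$ and $\xi\circ\Lambda=\lambda\xi$, it follows from (2.8) that a solution in $G$ satisfies
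$$\alpha'=-\lambda\alpha-\mu+\xi(e),\qquad w'=-\Lambda w+e-\xi(e)q .$$
Note that $\|w-s\Lambda w\|\le(1-s\lambda)\|w\|$ for $0\le s\le1$. Denoting right derivatives by $D^+$, we get
$$-\lambda\alpha+\alpha/50\le\alpha'\le-\alpha/25,\qquad D^+\|w\|\le-\lambda\|w\|+10\gamma\alpha .$$
Because $400\gamma<1/50$, the positive function $\psi=\alpha-40\|w\|$ satisfies $D^+\psi\ge-\lambda\psi\ge-\psi$. Hence, as long as the solution is in $G$,
$$\psi(t)\ge\psi(0)\exp(-t),\qquad \alpha(t)\le\alpha(0)\exp(-t/25).$$
The solution therefore never reaches the boundary of $G$, and $\|v(t)\|\le5\alpha(t)\to0$. $\square$

## 3. Completion of the proofs of Theorems 1.3 and 1.4

We now let $N$ vary, and write $g_N,T_N,V_N,R_N,\sigma_N$ for the objects of Section 2. The constant $\gamma$ and the Lipschitz bound for $T_N$ do not depend on $N$.

**Lemma 3.1.** *Let the convex function $f$ satisfy* C(i)–C(iv). *Assume that there are numbers $r_N,c_N>0$, $N\ge1$, such that $R_{N+1}r_{N+1}\le r_N$ and*
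$$F_N(y)=c_N^{-1}\big(f(\bar x+r_Ny)-f(\bar x)\big)$$
*is an $N$-model for every $N$. Then $f$ has property* (T).

*Proof.* After a translation, $\bar x=0$. Define
$$\widehat Vy=-y+\sum_{N\ge1}r_NT_N(y/r_N).$$
The $N$th term of the sum vanishes outside the shell $\{2r_N<\|y\|<R_Nr_N\}$, and these shells are pairwise disjoint. At most two terms contribute to any difference of values, so $\widehat V$ is $27$-Lipschitz. At each point $y$ we have $\widehat Vy=r_NV_N(y/r_N)$ for some $N$. Thus $\widehat V\in\mathcal A_1(f)$ by Lemma 2.2, and
$$\mathcal O=\{U\in\mathcal A_1(f):\mathrm{Lip}(U-\widehat V,R_1r_1)<\gamma\}$$
is a nonempty open set.

Let $U\in\mathcal O$, and let $\epsilon>0$ be so small that $U_\epsilon=U-\epsilon I\in\mathcal O$. For each $N$ with $2^{-N}\le\epsilon$, put
$$W_Ny=r_N^{-1}U_\epsilon(r_Ny),\qquad E_Ny=r_N^{-1}(U_\epsilon-\widehat V)(r_Ny).$$
These maps satisfy (P1) for $F_N$, because $U-(\epsilon-2^{-N})I\in\mathcal A_1(f)$. They satisfy (P2), because $r_N^{-1}\widehat V(r_Ny)=V_Ny$ for $1\le\|y\|\le R_N$. Let $x_N$ be the point given by Lemma 2.5. Set
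$$\phi_N(y)=\min\{1,(2-2^{1-N}\|y-x_N\|)^+\},$$
$$U^*y=U_\epsilon y-\sum_{N:\,2^{-N}\le\epsilon}r_N\,\phi_N(y/r_N)\,W_Nx_N .$$
The $N$th term of this sum vanishes outside the $N$th shell. It is $2\epsilon$-Lipschitz, since $\|W_Nx_N\|\le1$. Consequently, $U^*-U$ is $5\epsilon$-Lipschitz on $X$ and vanishes at $0$.

For each $N$ in the sum and each $y\in B(x_N,2^N)$, the vector $r_N^{-1}U^*(r_Ny)$ is a convex combination of $W_Ny$ and $W_Ny-W_Nx_N$. Outside the balls $r_NB(x_N,2^N)$, the field $U^*$ coincides with $U_\epsilon$. By Lemma 2.6 and the sublinearity of the directional derivative, $U^*\in\mathcal A_1(f)$.

Finally, $\phi_N=1$ on $B(x_N,1)$. By Lemma 2.7, each $r_Nx_N$ is a trap of $U^*$, and $0<\|r_Nx_N\|\le R_Nr_N\to0$. Since $\epsilon$ may be arbitrarily small, (T) holds. $\square$

*Proof of Theorem 1.3.* Denote by $|\cdot|$ the original norm of $X$, which is equivalent to the norm of Section 2. Put
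$$b_1=1/2,\qquad b_{N+1}=b_N\sigma_N/(2R_N),\qquad m_N=b_N/(2\cdot16^N).$$
Then $\sum_Nb_N\le1$ and $\sum_{i>N}b_i\le b_N\sigma_N/R_N$. Since $\omega(r)/r\to0$, we can choose $r_N>0$ inductively so that $R_{N+1}r_{N+1}\le r_N$ and
$$\omega(|y|)\le m_{N+1}\|y\|\quad\text{whenever }0<\|y\|\le R_Nr_N. \tag{3.1}$$
Define
$$f(y)=\sum_{N\ge1}b_Nr_N\,g_N(y/r_N).$$
This function is convex, nonnegative and $1$-Lipschitz, and $f(0)=0$. By (2.2),
$$f(y)\ge m_N\|y\|\quad\text{whenever }\|y\|\ge R_Nr_N. \tag{3.2}$$
Since $R_Nr_N\to0$, conditions C(i)–C(iv) hold with $\bar x=0$. If $R_{N+1}r_{N+1}\le\|y\|\le R_Nr_N$, then (3.1) and (3.2) give $f(y)\ge\omega(|y|)$. This proves C($\omega$).

Let $y\in B(R_N)$, and consider the series for $f(r_Ny)$. The terms with index $i<N$ vanish, because $\|r_Ny/r_i\|\le1$. The terms with index $i>N$ add up to at most $r_NR_N\sum_{i>N}b_i\le b_Nr_N\sigma_N$. Thus Lemma 3.1 applies with $c_N=b_Nr_N$. $\square$

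*Proof of Theorem 1.4.* For integers $N,k\ge1$, let $\mathcal G_{N,k}$ be the set of $f\in\mathcal M$ for which there exist $x_0\in X$, $r\in(0,1/k)$, $c>0$ and $\ell\in\mathbb R$ such that
$$\sup_{y\in B(R_N+1)}\big|c^{-1}(f(x_0+ry)-\ell)-g_N(y)\big|<\sigma_N/4, \tag{3.3}$$
$$\inf_{\|y\|=\sigma_N/4}f(x_0+ry)>f(x_0). \tag{3.4}$$
This set is open. To see that it is dense, let $f\in\mathcal M$. Adding $L(\|x\|-K)^+$, where $L$ exceeds the norm of a subgradient of $f$ at $0$ and $K$ is large, we may assume that $f$ is bounded below. Take $\ell>\inf f$ and $x_0$ with $f(x_0)<\ell$. Choose $r\in(0,1/k)$ so that $f\le\ell$ on $B(x_0,(R_N+1)r)$. For $c>0$, the function
$$x\mapsto\max\{f(x),\ell\}+c\,g_N\Big(\frac{x-x_0}r\Big)+\frac{c\,\sigma_N\|x-x_0\|}{8(R_N+1)r}$$
belongs to $\mathcal M$ and satisfies (3.3) and (3.4). It lies in any prescribed neighborhood of $f$ if first $\ell-\inf f$ and then $c$ are small enough. By Baire's theorem, $\mathcal G=\bigcap_{N,k}\mathcal G_{N,k}$ is a dense $G_\delta$ subset of $\mathcal M$.

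Let $f\in\mathcal G$, and let $x_0,r,c,\ell$ correspond to a pair $N,k$. By (3.4) and convexity, there is $\delta>0$ such that
$$f(x_0+ry)\ge f(x_0)+\delta\|y\|\quad\text{whenever }\|y\|\ge\sigma_N/4 .$$
Hence $f$ satisfies C(i) and is bounded below, and every minimizing sequence eventually lies in $B(x_0,r\sigma_N/4)$. As $k$ is arbitrary, all minimizing sequences are Cauchy and have the same limit $\bar x$. This gives C(ii) and C(iii).

We have $\bar x=x_0+ry_0$ with $\|y_0\|\le\sigma_N/4$, so $g_N(y_0)=0$. For $y\in B(R_N)$, applying (3.3) at $y+y_0$ and at $y_0$ gives
$$\big|c^{-1}(f(\bar x+ry)-f(\bar x))-g_N(y)\big|\le\sigma_N/2+|g_N(y+y_0)-g_N(y)|\le\sigma_N .$$
Thus, for each $N$, the function $f$ rescales to an $N$-model at arbitrarily small scales $r$. We can therefore choose $r_N$ and $c_N$ inductively as required in Lemma 3.1, and $f$ has property (T). $\square$

*Proof of Corollary 1.5.* If the upper limit is zero, then Theorem 1.3 provides a counterexample in $c_0$. Suppose that it exceeds some $\Delta>0$ and that C($\omega$) holds. Then $f^0(\bar x,u)\ge\Delta$ for every unit vector $u$. By convexity,
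$$f(x)-f(\bar x)\ge f^0(\bar x,x-\bar x)\ge\Delta\|x-\bar x\|\quad\text{for all }x\in X.$$
So C(v) holds, and Theorem 1.2 applies. $\square$
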